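# A Direct Count of Quantum Annealing Bottlenecks in the Two-Pattern Gaussian Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Quantum annealing slows down wherever the gap above the ground state is small. For the Hopfield model of $N$ spins with two Gaussian patterns, Knysh found about $\alpha\ln N$ such bottlenecks in the glassy phase, with gaps $\exp[-c(N\Gamma)^{3/4}]$ at transverse field $\Gamma$. Here I prove both laws directly for the spin Hamiltonian, in its spin-flip symmetric sector. Bottlenecks are counted over $1/N\le\Gamma\le1$ in narrow windows of $\ln\Gamma$. As $N\to\infty$ and the resolution is then refined, their number divided by $\ln N$ tends in probability to a constant $0<\alpha<\infty$. For all but an arbitrarily small fraction of them, $c$ lies between positive constants. The gap is bounded by comparison with free spins, and the landscape near its minimum is built by reordering Brownian excursions. No path integral, special function or simulation is needed. The value of $\alpha$ is not computed.**

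The running time of quantum annealing is governed by the smallest gaps met as the transverse field is lowered [1–3]. In a glass, these can occur well below the critical point, when two valleys exchange their order in energy. The Hopfield model with two Gaussian patterns is a convenient test case. Its mean-field minima form a circle, and only fluctuations of the disorder select among them [4].

Knysh [5] showed how this produces a logarithmic number of stretched-exponential bottlenecks. His derivation reduces a path integral to a particle on a ring and estimates the tunnelling semiclassically. The random potential is expanded in Laguerre polynomials. It is then conditioned on its minimum by solving a Fokker–Planck equation, following work on integrated Brownian motion [6,7]. The density of bottlenecks is measured numerically, and the errors of the approximations are not bounded. Later studies have treated the path integral differently [8] or solved other models with bottlenecks [9]. Rigorous gap estimates exist for permutation-symmetric mean-field systems [10] and for designed hard instances [11]. I know of no other proof for the present model.

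The argument below keeps three ideas from ref. 5: the mean-field potential, its scale invariance, and its separation into a classical part and an independent remainder. The calculations are replaced by three observations.

1. The Hamiltonian differs from that of free spins by a diagonal square. With standard localisation and decay arguments [12,13], this bounds the gap on both sides.
2. The landscape seen from its minimum is a reordering of an unconditioned Brownian path. The reordering is Feller's [14]. Bertoin extended it to Lévy processes [15], and Ivanovs used that construction to zoom in on their extrema [16].
3. A well added to the independent remainder forces a level crossing, so the density of bottlenecks is positive.

## Results

**Summary.** Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^2$, and set

$$H=-\frac N2|\hat m|^2-\Gamma\sum_i\sigma_i^x,\qquad \hat m=\frac1N\sum_i\xi_i\sigma_i^z. \tag{1}$$

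Annealing takes place among states that are even under the global spin flip. Let $E_0<E_1$ be the two lowest levels in this sector, and put $\Delta=E_1-E_0$.

For $0<\delta\le1$, divide the field range into *cells* $C_j=[e^{-j\delta},e^{-(j-1)\delta}]$, with $1\le j\le\delta^{-1}\ln N$. Define $c_j$ by

$$c_j=\max_{\Gamma\in C_j}\frac{-\ln\Delta(\Gamma)}{(N\Gamma)^{3/4}}.$$

Given a threshold $\eta>0$, call the cell *hard* if $c_j\ge\eta$.

**Theorem.** *There is a constant $0<\alpha<\infty$ with the following property. Given $\varepsilon>0$, take $\delta$ sufficiently small, and then $\eta$ sufficiently small. With probability tending to one as $N\to\infty$:*

*(i) The number of hard cells is within $\varepsilon\ln N$ of $\alpha\ln N$.*

*(ii) All but $\varepsilon\ln N$ of the hard cells have $\eta\le c_j\le1/\eta$.*

*(iii) With at most $\varepsilon\ln N$ exceptions, a cell is hard exactly when it meets a random discrete set $\mathcal J\subset(0,\infty)$ coupled to the disorder. The law of $\mathcal J$ does not depend on $N$, $\delta$ or $\eta$, and is absolutely continuous with respect to a dilation-invariant ergodic law.*

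Parts (i) and (ii) make equations (3) and (4) of ref. 5 precise. As there, the coefficient $c_j$ varies from one bottleneck to the next. Part (iii) expresses the universality of their spacings.

The rest of this section states the ingredients and assembles the proof. The gap bounds are proved in Methods and the facts about the random potential in the Supplement.

**Free spins.** Write $n=N\Gamma$. Only $O(\ln\ln N)$ cells extend outside the range

$$N^{-1}\ln^8N\le\Gamma\le1/\ln N, \tag{2}$$

so I work within it. Error terms are uniform over this range, and $c,C$ denote positive constants.

Put $\xi_i=r_i(\cos\theta_i,\sin\theta_i)$ and $m=\rho(\sin\theta,-\cos\theta)$. The local field is $h_i=\xi_i\cdot m=\rho a_i$, where $a_i=r_i\sin(\theta-\theta_i)$ is standard normal. The operator

$$H_m=H+\frac N2|m-\hat m|^2=\frac N2|m|^2-\sum_i(h_i\sigma_i^z+\Gamma\sigma_i^x) \tag{3}$$

describes free spins. Its ground state $|m\rangle$ is a positive product vector, with energy

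$$F(m)=\frac N2\rho^2-\sum_i\sqrt{\Gamma^2+h_i^2}.$$

Let $F^*=\min F$. By (3), $E_0\le F^*$.

Set $\rho_0=\sqrt{2/\pi}$ and $\bar a=N^{-1}\sum|a_i|$. With probability tending to one, for all $\theta$ and $\Gamma$,

$$\begin{gathered}\max_i r_i^2\le3\ln N,\qquad|\bar a-\rho_0|\le N^{-1/2}\ln N,\\ \sum_i\frac{(1+r_i^2)\Gamma^2}{\Gamma^2+a_i^2}\le Cn,\qquad\sum_i\frac{\Gamma}{\sqrt{\Gamma^2+a_i^2}}\le Cn\ln N.\end{gathered} \tag{4}$$

Moreover, every arc of length $\Gamma$ contains at least $cn$ angles $\theta_i$ with $1\le r_i\le2$. These are Chernoff bounds on a polynomially fine grid: the means have the stated orders, the summands in the second line are $O(\ln N)$, and $n\ge\ln^8N$. I assume these bounds from now on.

For $0<\beta\le1$, call $m$ *$\beta$-low* if $F(m)\le F^*+\beta\Gamma\sqrt n$. Since $F/N=\rho^2/2-\rho\bar a+O(\Gamma)$, low points have $\rho=\rho_0+o(1)$. For $1/2\le\rho\le1$, differentiation gives

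$$\partial_\rho F/N=\rho-\bar a+O(\Gamma),\qquad \partial_\rho^2F/N\ge1-4\Gamma.$$

Hence all low points lie in the annulus

$$|\rho-\rho_0|\le\omega:=C\Gamma+N^{-1/2}\ln N, \tag{5}$$

where $F$ is convex in $\rho$.

**Bounds on the gap.** Both bounds rest on one inequality. Let $G^2$ be the centred Gaussian density on $\mathbb R^2$ with variance $\Gamma/N$ in each coordinate. For a state $\phi$, put $\phi_m=G(m-\hat m)\phi$, so that $\int\|\phi_m\|^2dm=\|\phi\|^2$.

**Lemma 1.** *Every normalised $\phi$ with nonnegative entries in the $z$-basis satisfies*

$$\int\langle\phi_m,(H_m-F^*)\phi_m\rangle\,dm\le2\langle\phi,(H-F^*)\phi\rangle+C\Gamma\ln^2N.$$

In the next two statements angles are taken modulo $\pi$, and the parameters $\beta,d,R,v$ are fixed as $N\to\infty$.

**Proposition 2.** *Let $J\subset[\Gamma_0,e\Gamma_0]$ be a closed interval and $\theta_b$ an angle. Suppose that for every $\Gamma\in J$ all $\beta$-low points satisfy $d\Gamma_0\le|\theta-\theta_b|\le R\Gamma_0$. Suppose also that they all lie to the left of $\theta_b$ at one end of $J$, and all to the right at the other. Then for large $N$,*

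$$\min_J\Delta\le\exp[-c(N\Gamma_0)^{3/4}],\qquad c=c(\beta,d,R)>0.$$

**Proposition 3.** *Suppose that, at a given $\Gamma$, the angles of all $\beta$-low points lie in an arc of length $d\Gamma$. Suppose that $F(\rho,\cdot)$ oscillates by at most $v\Gamma\sqrt n$ on this arc for each $\rho$ in (5). Then*

$$-\ln\Delta\le C\bigl(d^2+v+o(1)\bigr)n^{3/4}.$$

**The potential near its minimum.** For a continuous field $Y(r,x)$, with $r\ge0$ and $x\in\mathbb R$, define

$$\|Y\|=\sup_{r,x}\frac{e^r|Y(r,x)|}{(1+|x|)^{2/3}},\qquad\bar Y(x)=\int_0^\infty Y\,dr,\qquad S_\ell Y(r,x)=\ell^{-1/2}Y(r,\ell x).$$

Its *potential* $V=V[Y](\gamma,x)$, for $\gamma\ge0$, is given by $V(\gamma,0)=0$ and

$$V'(\gamma,x)=\int_0^\infty\!dr\int_{\mathbb R}k(z)\,Y\!\left(r,x-\frac{\gamma z}r\right)dz,\qquad k(z)=\frac{1-z^2/2}{(1+z^2)^{5/2}}. \tag{6}$$

Primes denote derivatives in $x$. Since $\int k=1$, the classical slope is $V'(0,\cdot)=\bar Y$. The scaling rule is

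$$V[Y](\ell\gamma,\ell x)=\ell^{3/2}V[S_\ell Y](\gamma,x).$$

Let $W(r,x)$ be the two-sided Brownian sheet with time parameters $e^{-r^2/2}$ and $x/\pi$. The *periodic sheet* is $W(r,x)-(x/\pi)W(r,\pi)$ on $[0,\pi]$, with its mean over $x$ subtracted, extended periodically. It is invariant in law under translation of $x$.

For either sheet, Gaussian regression gives $Y=g(r)\bar Y+Y^\perp$, with $Y^\perp$ independent of $\bar Y$. Here $g(r)\propto\int_0^\infty e^{-\max(r,s)^2/2}ds$ is decreasing and has integral one.

**Lemma 4.** *The disorder can be coupled to a field $Y$, whose law is independent of $N$ and equivalent to that of the periodic sheet, so that with probability tending to one*

$$\partial_\theta F=2\rho_0\sqrt N\,\bigl[V'[Y](\Gamma/\rho_0,\theta)+o(\Gamma^{1/2})\bigr]$$

*throughout (2) and (5).*

To describe this potential near its minimum, take a Brownian motion $B$ independent of $W$, with the variance rate of $\bar W$. Let $A_t=\int_0^tB$. Call an excursion of $B$ from zero *high* if $A>0$ at its end, and *low* otherwise.

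Lay the high excursions end to end to the right of the origin, and the low ones to the left. On each side move outwards in order of occurrence, keeping the orientation of each excursion. Call the resulting function $\chi'$, and put $\chi(x)=\int_0^x\chi'$. The *model field* is

$$\hat Y=g(r)\chi'(x)+W^\perp(r,x).$$

The construction commutes with Brownian scaling, which is mixing. The model law is therefore invariant and ergodic under every $S_\ell$ with $\ell\ne1$.

**Lemma 5.** *(a) Almost surely $\|\hat Y\|<\infty$, $\chi>0$ away from the origin, and $\chi(x)/|x|\to\infty$ as $|x|\to\infty$.*

*(b) Let $Y$ be equivalent in law to the periodic sheet. Then $V[Y](0,\cdot)$ has almost surely a unique minimiser $\theta^*$ modulo $\pi$. Put $Y^*(r,x)=Y(r,\theta^*+x)-Y(r,\theta^*)$. There is a field $\hat Y$, absolutely continuous in law with respect to the model field, such that almost surely*

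$$\|S_\ell Y^*-S_\ell\hat Y\|\to0\qquad(\ell\to0).$$

*For all small $\ell$ and $1\le\gamma\le e$, both $V[S_\ell Y^*]$ and $V[S_\ell\hat Y]$ are at least $|x|$ on $R\le|x|\le\pi/(2\ell)$. Here $R\ge1$ is finite and depends only on $S_\ell\hat Y$.*

Because $\bar Y(\theta^*)=0$, the slope of $V[Y^*]$ is that of $V[Y]$, shifted by $\theta^*$.

Call $\gamma$ a *tie* if $V(\gamma,\cdot)$ has more than one global minimiser. A *crossing* consists of a closed interval of $\gamma$ and a point $x_b$ that is never a minimiser on that interval, with all minimisers left of $x_b$ at one end and all right of it at the other. Let $p_\delta$ be the probability that the model potential has a tie in $[1,e^\delta]$.

**Lemma 6.** *(a) $p_\delta>0$. (b) Almost surely, if the model potential has a tie in $[1,e^\delta]$, it has a crossing there. (c) $p_\delta\le C\delta$.*

**Counting the bottlenecks.** I now prove the Theorem. Put $\ell_j=e^{-j\delta}/\rho_0$ and $V_j=V[S_{\ell_j}\hat Y]$. The cell $C_j$ consists of the fields $\Gamma=\rho_0\ell_j\gamma$ with $1\le\gamma\le e^\delta$. For $\rho$ in (5), Lemma 4 gives

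$$\frac{F(\rho,\theta^*+\ell_jx)-F(\rho,\theta^*)}{2\rho_0\sqrt N\,\ell_j^{3/2}}=V[S_{\ell_j}Y^*](\gamma,x)+o(1)|x|. \tag{7}$$

The denominator is comparable to $\Gamma\sqrt n$. The joint law of $(Y,\hat Y)$ does not depend on $N$, and $\ell_j\le C/\ln N$. With probability tending to one, Lemma 5 therefore applies to all cells in (2) at once.

It shows that, for small $\beta$, every $\beta$-low point has $|x|\le R$. On that interval (7) equals $V_j+o(1)$, so the point minimises $V_j(\gamma,\cdot)$ to within $C\beta+o(1)$. By compactness, taking $\beta$ small puts $(\gamma,x)$ as close as desired to the graph of the minimisers of $V_j$. There are two cases.

* *No tie in the cell.* The minimiser is a continuous function of $\gamma$. Proposition 3 applies at every $\Gamma\in C_j$ with $d$ and $v$ as small as desired. Thus $c_j<\eta$.
* *A tie in the cell.* Lemma 6(b) supplies a crossing, so Proposition 2 gives $c_j\ge c_->0$. Proposition 3, applied to the arc $|x|\le R$, gives $c_j\le c_+<\infty$.

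The numbers $c_\pm$ depend only on $S_{\ell_j}\hat Y$. For fixed $\eta$, so do the required size of $N$ and the tolerance on the errors. These quantities form stationary ergodic sequences under the model law, and almost sure statements survive an absolutely continuous change of law. Birkhoff's theorem now gives three facts:

* the number of cells with a tie is $(p_\delta/\delta+o(1))\ln N$;
* the applicable conclusion above holds in all but $o(\ln N)$ cells;
* the frequency of ties with $c_-<\eta$ or $c_+>1/\eta$ tends to zero with $\eta$.

Scale invariance makes the increasing function $p_\delta$ subadditive. Hence $p_\delta/\delta$ converges, as $\delta\to0$, to its supremum $\alpha$. Lemma 6 gives $0<\alpha<\infty$.

Finally, let $\mathcal J$ be $\rho_0$ times the set of ties of $V[\hat Y]$. It is discrete, by Lemma 6(c) and Fatou's lemma applied to finer and finer cells. This proves the Theorem. ∎

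## Discussion

The proof never constructs an effective particle, so it needs neither an effective mass nor a tunnelling action. The exponent $3/4$ comes from a single balance. About $n$ spins must turn, against a barrier of order $\Gamma\sqrt n$. Turning them in $\nu$ steps, each of duration $1/\Gamma$, costs $n/\nu+\nu\sqrt n$ in the exponent. The best choice is $\nu=n^{1/4}$.

The conditioned landscape likewise needs no explicit distribution. The count uses only its scale invariance and ergodicity, which it inherits from Brownian motion. Lemmas 4 and 6(c) settle two further points that ref. 5 leaves to heuristics or simulation: the Gaussian description holds down to $\Gamma\approx1/N$ up to logarithms, and $\alpha$ is finite.

By part (iii), hard cells occur above $\Gamma=N^{-s}$ for every fixed $s>0$. The minimum gap is thus at most $\exp(-N^{3/4-s})$ with probability tending to one, for every $s>0$.

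Ref. 5 also reports the numerical value $\alpha\approx0.15$, the polynomial scales $N^{-1/3}$ at the critical point and $N^{-1/4}$ between bottlenecks, and expectations for the Sherrington–Kirkpatrick model. None of these is proved here. The Theorem also gives no bound in its exceptional cells, which include those near the critical point.

## Methods

**Proof of Lemma 1.** Let $\epsilon=3\ln N/N$, so that $\epsilon\le\Gamma$. Show the transverse field as a second subscript, keeping $G$ fixed.

On integration over $m$, the square in (3) contributes $\Gamma$. Flipping spin $i$ moves $\hat m$ by $2r_i/N$, so the Gaussian overlap multiplies $\langle\sigma_i^x\rangle$ by $e^{-r_i^2/2n}\ge e^{-\epsilon/2\Gamma}$. Now $\langle\sigma_i^x\rangle\ge0$ and $(\Gamma+\epsilon)e^{-\epsilon/2\Gamma}\ge\Gamma$. Hence

$$\int\langle\phi_m,H_{m,\Gamma+\epsilon}\,\phi_m\rangle\,dm\le\langle\phi,H\phi\rangle+\Gamma.$$

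By linearity in the field,

$$H_{m,\Gamma}=2H_{m,\Gamma+\epsilon}-H_{m,\Gamma+2\epsilon}\le2H_{m,\Gamma+\epsilon}-F^*_{\Gamma+2\epsilon}.$$

Evaluating $F_\Gamma$ at a minimiser of $F_{\Gamma+2\epsilon}$ and using (4) gives $F^*_\Gamma-F^*_{\Gamma+2\epsilon}\le C\epsilon n\ln N\le C\Gamma\ln^2N$. These three bounds combine to give the lemma. ∎

**Proof of Proposition 2.** A small group of spins serves as a pointer. Let $I$ contain the spins with $1\le r_i\le2$ and $(R+1)\Gamma_0\le\theta_b-\theta_i\le(R+2)\Gamma_0$ modulo $2\pi$. Then $|I|\ge cn$. For a configuration $s$ and a point $m$, put

$$y(s)=\frac1{|I|}\sum_{i\in I}s_i,\qquad\bar y(m)=\frac1{|I|}\sum_{i\in I}\frac{h_i}{\sqrt{\Gamma^2+h_i^2}}.$$

For $|\theta-\theta_b|\le R\Gamma_0$, the function $\bar y$ is positive and has angular derivative at least $c/\Gamma_0$. It varies by $o(1)$ across the annulus, and it is odd in $m$.

Set $y_\Gamma=\bar y(\rho_0,\theta_b)$. At every low point, $|\bar y|-y_\Gamma$ has the sign of $\theta-\theta_b$ and modulus at least $3\kappa$, for some $\kappa(d,R)>0$. Define the even observable $u(s)=|y(s)|-y_\Gamma$.

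*The barrier.* Let $\phi\ge0$ be supported on $|u|\le2\kappa$. I claim that

$$\langle\phi,(H-E_0)\phi\rangle\ge\tfrac13\beta\Gamma\sqrt n\,\|\phi\|^2. \tag{8}$$

If $m$ is not low, then $H_m-F^*\ge\beta\Gamma\sqrt n$.

If $m$ is low, then $\phi_m$ is supported on $|y-\bar y(m)|\ge\kappa$. Add a longitudinal field $\mu$ to the spins in $I$. The second derivative of $\sqrt{\Gamma^2+h^2}$ is at most $1/\Gamma$, so

$$H_m-F(m)\ge|I|\bigl[\mu(y-\bar y(m))-\mu^2/(2\Gamma)\bigr].$$

No single flip connects the two parts of the support. Taking $\mu=\pm\kappa\Gamma$ on them gives energy at least $c\Gamma n\|\phi_m\|^2$ above $F^*$.

Lemma 1 and $E_0\le F^*$ now give (8). At the two ends of $J$, the same argument applies to supports $u\ge-2\kappa$ and $u\le2\kappa$, respectively.

*Decay.* Let $\psi$ be the ground state, which is positive and even. Write $s^i$ for $s$ with spin $i$ flipped. For any real function $f(s)$, the eigenvalue equation gives

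$$\begin{aligned}\langle f\psi,(H-E_0)f\psi\rangle&=\frac\Gamma2\sum_{s,i}\psi(s)\psi(s^i)[f(s)-f(s^i)]^2\\&\le\frac\Gamma2\sum_{s,i}\psi(s)^2[f(s)-f(s^i)]^2.\end{aligned} \tag{9}$$

Let $P(t)$ be the weight of $|u|\le t$ under $\psi^2$. Take $f$ to fall linearly from $1$ at $|u|=t$ to $0$ at $|u|=t+w\le2\kappa$, where $w\ge2/|I|$. Only flips in $I$ change $u$, each by at most $2/|I|$. Thus (8) and (9) give

$$P(t)\le\frac C{n^{3/2}w^2}\,P(t+2w).$$

Choose $w$ to be a large multiple of $n^{-3/4}$ and iterate. The result is $P(\kappa)\le e^{-cn^{3/4}}$.

With one-sided cutoffs, the same bound holds for the weight of $u\ge-\kappa$ at one end of $J$ and of $u\le\kappa$ at the other.

*Resonance.* Now take $f=\max(-1,\min(1,2u/\kappa))$. Its ground-state mean is continuous in $\Gamma$ and has opposite signs at the ends of $J$. Where the mean vanishes, $f\psi$ is even and orthogonal to $\psi$, with squared norm at least $1-P(\kappa)$. By (9), $\Delta\le CP(\kappa)$ there. ∎

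**Proof of Proposition 3.** Assume $\Delta\le\Gamma$, since otherwise $-\ln\Delta\le\ln N=o(n^{3/4})$.

Let $\phi_\pm$ be the normalised positive and negative parts of a real even eigenvector with energy $E_1$. They are even and orthogonal. Each has mean energy at most $E_1$, because the off-diagonal entries of $H$ are nonpositive. The operator $Q=1-e^{-T(H-E_0)}$ satisfies $0\le Q\le T(H-E_0)$, so Cauchy–Schwarz gives

$$\langle\phi_+,e^{-T(H-E_0)}\phi_-\rangle=-\langle\phi_+,Q\phi_-\rangle\le T\Delta. \tag{10}$$

It remains to bound the left side from below.

*Free propagation.* Put $K_m=e^{-(H_m-F(m))/\Gamma}$. By (3) and the Trotter formula,

$$e^{-(H-E_0)/\Gamma}\ge e^{-(F(m)-E_0)/\Gamma}K_m\quad\text{entrywise}. \tag{11}$$

The operator $K_m$ is a tensor product of matrices $\Pi_i+e^{-2z_i}(1-\Pi_i)$. Here $\Pi_i$ projects on the single-spin ground state and $z_i=\sqrt{1+h_i^2/\Gamma^2}\ge1$. All entries of $\Pi_i$ are at least $1/(4z_i^2)$. For $L=\lceil\ln N\rceil$, each factor of $K_m^L$ therefore equals $\Pi_i$ up to relative errors $4/N^2$. Hence

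$$\tfrac12|m\rangle\langle m|\le K_m^L\le2|m\rangle\langle m|\quad\text{entrywise}. \tag{12}$$

*Endpoints.* Let $\phi$ be either of $\phi_\pm$. Apply Lemma 1 and then Markov's inequality under the probability density $\|\phi_m\|^2$. With probability at least $1/2$,

$$\langle\phi_m,(H_m-F^*)\phi_m\rangle\le C\Gamma\ln^2N\,\|\phi_m\|^2.$$

Such points have $F(m)-F^*\le C\Gamma\ln^2N$. They are low and lie in the unit disc, so one of them has $\|\phi_m\|^2\ge1/(2\pi)$. For this point, (12) and Jensen's inequality give

$$2\langle m|\phi_m\rangle^2\ge\langle\phi_m,K_m^L\phi_m\rangle\ge e^{-C\ln^3N}.$$

Since $\phi_m\le N\phi$, we obtain low points $m_\pm$ with $\langle m_\pm|\phi_\pm\rangle\ge e^{-C\ln^3N}$. By evenness, we may change their signs so that both lie over the same arc.

*The path.* Join $m_+$ to $m_-$ along a circle and then along a radius. Use $\nu=\lceil n^{1/4}\rceil$ equal steps on each leg, and call the points $m_0,\dots,m_{2\nu}$.

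Lemma 1 applied to $\psi$ gives $E_0\ge F^*-C\Gamma\ln^2N$. The oscillation hypothesis and radial convexity then give $F-E_0\le(v+o(1))\Gamma\sqrt n$ on the whole path.

The ground vector of spin $i$ has angle $\frac12\operatorname{arccot}(h_i/\Gamma)$. Let $t_{ij}$ be its change at step $j$. Differentiating in $\theta$ and $\rho$ and using (4),

$$\max_{i,j}|t_{ij}|=o(1),\qquad\sum_{i,j}t_{ij}^2\le C(d^2+\omega^2)\,n/\nu.$$

Follow spin $i$ as the matrices $K_{m_j}$ act in turn on $|m_0\rangle$. Let $e_{ij}$ be its angle from the $j$th ground vector just before step $j$. That step multiplies its norm by at least $\cos e_{ij}$ and at least halves the angle.

Thus $|e_{i,j+1}|\le|e_{ij}|/2+|t_{i,j+1}|$, which implies $\sum e_{ij}^2\le4\sum t_{ij}^2$. Consequently

$$\langle m_{2\nu}|K_{m_{2\nu-1}}\cdots K_{m_1}|m_0\rangle\ge\prod_{i,j}\cos e_{ij}\ge e^{-C(d^2+\omega^2)n/\nu}. \tag{13}$$

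Take $T=(2L+2\nu-1)/\Gamma$ in (10). Apply (11) $L$ times at each endpoint and once at each intermediate point. Then (12) and (13) give

$$-\ln(T\Delta)\le C\ln^3N+C(d^2+\omega^2)\frac n\nu+C\nu\,(v+o(1))\sqrt n.$$

In the range (2), both $\ln T$ and $\ln^3N$ are $o(n^{3/4})$. ∎

## Supplementary Information

**Preliminaries.** Besides the theorems of Birkhoff, Cameron–Martin and Kakutani, I use four general results.

* *Strong approximation* [17]. Let $\mathbb F_N$ be the empirical distribution function of $N$ independent uniform points in the unit square. There is a coupling in which $\sqrt N(\mathbb F_N(s,t)-st)$ is uniformly within $CN^{-1/2}\ln^2N$ of a pinned Brownian sheet, with probability tending to one.
* *Uniqueness* [18]. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely one minimiser.
* *Kac–Rice formula* [19]. Let $X$ be a smooth stationary Gaussian process on a circle, with $\operatorname{Var}X'(0)>0$, that is part of a stationary Gaussian field. Sum a nonnegative functional $\Psi$ of the recentred field over the zeros of $X'$. The mean of the sum is a constant, independent of $\Psi$, times $\mathbb E[\,|X''(0)|\Psi\mid X'(0)=0]$.
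* *Borell's lemma* [20]. If a seminorm is at most $K$ with probability at least $2/3$ under a log-concave law, its fourth moment is at most $CK^4$.

When $\|Y\|<\infty$, the potential (6) is continuous for $\gamma\ge0$ and smooth for $\gamma>0$. On compact subsets of $\gamma>0$, it and each of its derivatives are bounded by a constant times $\|Y\|$. For $\gamma\le e$ and all $x$,

$$|V(\gamma,x)-V(0,x)|+|\gamma\,\partial_\gamma V(\gamma,x)|\le C\|Y\|\,|x|. \tag{S1}$$

To see this, note that

$$\begin{aligned}\left|\int_0^x[Y(r,y-h)-Y(r,y)]\,dy\right|&\le2e^{-r}\|Y\|\min(|h|,|x|)\,(1+|x|+|h|)^{2/3}\\&\le Ce^{-r}\|Y\|\,|x|\,(1+|h|)^{2/3}.\end{aligned}$$

Put $h=\gamma z/r$ and integrate over $z$ and $r$. Applying $\gamma\partial_\gamma$ merely replaces $k$ by $-(zk)'$, whose integral is zero.

**Gaussian potential: proof of Lemma 4.** Write $\{\cdot\}$ for the fractional part, and set

$$Y_N(r,\theta)=N^{-1/2}\sum_{i:\,r_i>r}\left(\left\{\frac{\theta-\theta_i}\pi\right\}-\frac12\right).$$

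Let $q(z)=(z^2/\sqrt{1+z^2})'$, so that $q'=2k$. Put $\gamma=\Gamma/\rho$ and $q_r(u)=\cos u\;q(r\sin u/\gamma)$. This function is odd and $\pi$-periodic. Differentiating $F$ and integrating by parts gives the exact identity

$$\partial_\theta F=-\rho\sum_i\int_0^{r_i}q_r(\theta-\theta_i)\,dr=\rho\sqrt N\int_0^\infty\!dr\int_{-\pi/2}^{\pi/2}q_r'(u)\,Y_N(r,\theta-u)\,du.$$

Apply strong approximation to the uniform points $(e^{-r_i^2/2},\{\theta_i/\pi\})$. It gives a periodic sheet $Y$ with

$$\int_0^\infty\sup_\theta|Y_N-Y|\,dr\le CN^{-1/2}\ln^3N.$$

The range $r>\ln N$ is negligible, since there $Y_N=0$ and $Y$ has Gaussian decay. As $\int|q_r'|\le C$, we may replace $Y_N$ by $Y$ at this cost.

Next,

$$q_r'(u)=\frac{2r}\gamma\cos^2u\;k\!\left(\frac{r\sin u}\gamma\right)-\sin u\;q\!\left(\frac{r\sin u}\gamma\right).$$

In $L^1(\mathbb R)$, its restriction to $|u|\le\pi/2$ is within $C\min(1,\gamma/r)$ of

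$$\frac{2r}\gamma k\!\left(\frac{ru}\gamma\right)-|\sin u|\,\mathbf 1_{|u|\le\pi/2}.$$

This follows from $|z|\,|q(z)-\operatorname{sgn}z|\le C$, from $|\sin u-u|\le|u|^3$, and from the decay $|k(z)|+|zk'(z)|\le C(1+|z|)^{-3}$. With $*$ denoting convolution over one period, we obtain

$$\frac{\partial_\theta F}{2\rho\sqrt N}=V'[Y]-\tfrac12|\sin|*\bar Y+O\bigl(\gamma\ln(1/\gamma)+N^{-1/2}\ln^3N\bigr).$$

The implied constant is random, with a law independent of $N$.

Now replace $Y$ by $Y-\frac12g(r)\,|\sin|*\bar Y$. The convolution is bounded and Lipschitz, so this absorbs the second term within the same error. The replacement leaves $Y^\perp$ unchanged and multiplies the $j$th Fourier coefficient of $\bar Y$ by $1+1/(4j^2-1)$. By Kakutani's theorem the new law is equivalent to the old.

Finally, $V'$ and $\gamma\partial_\gamma V'$ are bounded, so replacing $\rho$ by $\rho_0$ costs $O(\omega)$. Every error is $o(\Gamma^{1/2})$ in the range (2). ∎

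**Reordering excursions: proof of Lemma 5.** *Part (a).* The excursion of $B$ straddling time $1$ changes the sign of $A$ in either direction with positive probability. By ergodicity, such excursions occur at arbitrarily small and large times. The total lengths of the high and low excursions are positive and scale invariant in law, hence infinite. So $\chi'$ is a continuous function on the whole line.

At a zero $t$ of $B$, let $\Lambda_t$ be the sum of $|A|$ at the starts of the earlier sign-changing excursions. Sum the increments of $A^\pm=\max(\pm A,0)$ over excursions. This shows that the completed high excursions have total area $A_t^++\Lambda_t$, and the low ones $-A_t^--\Lambda_t$.

The function $\Lambda$ is nondecreasing and positive for $t>0$, and $\chi$ is monotone on each excursion. Hence $\inf_{|x|\ge\ell}\chi>0$ for every $\ell>0$.

Ergodicity now gives, both as $\ell\to0$ and as $\ell\to\infty$,

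$$\sup_{r,\,|x|\le\ell}e^r|\hat Y|=\ell^{1/2+o(1)},\qquad\inf_{|x|\ge\ell}\chi=\ell^{3/2+o(1)}. \tag{S2}$$

Indeed, each left side is monotone, finite and positive. At $\ell=e^j$ it is within a fixed factor of the stated power for a set of $j$ of positive density. Consecutive members of such a set have ratio tending to one. This proves (a), and also $\|S_\ell\hat Y\|\le\ell^{-o(1)}$ as $\ell\to0$.

*Feller's reordering.* Take finitely many independent, identically distributed pieces of path. Call a piece high if the running total of their areas is positive after it, and low otherwise. List the low pieces in reverse order, followed by the high pieces in their original order.

The sign of the grand total tells us at which end of this list the last original piece stands. Removing it and repeating recovers the original order. The reordering is thus a bijection on the orderings of the pieces, and it preserves their joint law.

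Let $\tau$ be an inverse local time of $B$ at a fixed level. Apply the reordering to $B$ on $[0,\tau]$, cut into pieces of equal local time, and let the mesh tend to zero.

Any two excursions eventually lie in different pieces. Almost surely $A\ne0$ at the end of every excursion. By right-continuity of inverse local time, the piece containing a given excursion eventually has that excursion's label. The excursion lengths are summable, so their positions converge and the reordered paths converge uniformly.

Therefore *the part of $\chi'$ built from $[0,\tau]$, read from left to right, has the law of $B$ on $[0,\tau]$*. By (a), its integral has its unique minimum at the origin.

*Part (b).* The uniqueness result gives $\theta^*$. On any arc of length $\pi/2$, the process $\bar Y$ is absolutely continuous in law with respect to a Brownian motion with Gaussian initial value.

Zeros of $\bar Y$ accumulate at $\theta^*$ from the left. Otherwise $\theta^*$ would be the first zero after a rational time, and the integral of $\bar Y$ would drop below its value at $\theta^*$ immediately afterwards. By reflection, zeros also accumulate from the right.

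Thus $\theta^*$ is interior to one of countably many stretches that lie in an arc with a rational endpoint, start at the first zero after a rational time, and last for a rational local time. Using extra randomness, realise each stretch as the reordered part of a copy of $\chi'$. Each copy has an absolutely continuous law. Select the first stretch containing $\theta^*$ in its interior. Then

$$\bar Y(\theta^*+x)=\chi'(x)\quad\text{for }|x|\le x_0,\qquad\text{with some }x_0>0.$$

The stationary field $Y^\perp$ is independent of this selection. Its increments about $\theta^*$ form a Brownian bridge. On $|x|\le\pi/2$ they can therefore be written as an independent $W^\perp$ plus a term linear in $x$, with coefficient $O(e^{-r})$.

For the resulting $\hat Y$, these facts and (S2) give $|Y^*-\hat Y|\le Ke^{-r}|x|^{2/3}$ for all $r,x$, with $K$ finite. Hence

$$\|S_\ell Y^*-S_\ell\hat Y\|\le K\ell^{1/6}.$$

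Finally, $V[Y^*](0,x)$ equals $\chi(x)$ for $|x|\le x_0$, and is at least $c_0|x|$ on the rest of the period, for some $c_0>0$. For small $\ell$, (S1) gives

$$V[S_\ell Y^*](\gamma,x)\ge\min\bigl(\ell^{-3/2}\chi(\ell x),\,c_0\ell^{-1/2}|x|\bigr)-C(\|S_\ell\hat Y\|+1)|x|.$$

The first entry of the minimum is superlinear and depends only on $S_\ell\hat Y$. The second dominates the subtracted term as $\ell\to0$. This gives $R$, and the bound for $V[S_\ell\hat Y]$ follows from (S1) in the same way. ∎

**Ties: proof of Lemma 6.** Fix an even, smooth, compactly supported $b\ge0$ of integral one. Choose a smooth $\zeta$, compactly supported in $(0,\infty)$, with $\int\zeta=0$ and $\int\zeta r^{-2}=2$.

For large $|L|$, the function $\zeta(r)b'(x-L)$ is a Cameron–Martin shift of $W^\perp$. Adding any multiple of it preserves null sets. Up to a function of $\gamma$, it changes the potential by $w(\gamma,x-L)$, where

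$$w(\gamma,x)=\iint\zeta(r)k(z)\,b(x-\gamma z/r)\,dz\,dr.$$

This function is even in $x$, vanishes at $\gamma=0$, and obeys $|w|\le C(1+|x|)^{-3}$ for $\gamma\le1$. For $1\le\gamma\le e$ it is asymptotic to $-\gamma^2|x|^{-3}$ at infinity, and this relation may be differentiated twice.

*Part (a).* Consider $V+L^2w(\gamma,x-L)$ for $0\le\gamma\le1$. By (S1) and Lemma 5(a), $V\to\infty$ as $|x|\to\infty$, uniformly in these $\gamma$. On $x\le L/2$ the perturbation is $O(1/L)$. So for large $L$, the point $L/2$ is never a minimiser.

At $\gamma=0$ the minimiser is the origin. At $\gamma=1$ the added well has depth of order $L^2$, whereas $V=O(L^{5/3})$ near it. All minimisers then lie to the right of $L/2$. The minima on the two sides must be equal at some intermediate $\gamma$, which is a tie.

This holds for all large $L$ almost surely, hence for some fixed $L$ with positive probability. By Cameron–Martin, the original potential also has a tie with positive probability. Scale invariance gives $p_\delta>0$.

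*Part (b).* First, $V(\gamma,\cdot)$ is almost surely constant on no interval, for any $\gamma\in[1,e]$. Fix a rational $x$ and add multiples of two wells centred at $x\pm L$. Their effect on $(V',V'')$ at $x$ is an invertible matrix, with determinant $\pm2w'(\gamma,L)w''(\gamma,L)$. The coefficients for which both derivatives vanish at some $\gamma$ form a smooth curve, which has zero area. Fubini and Cameron–Martin show that this has probability zero for the original potential.

Next fix disjoint closed rational intervals $I_1,I_2$, and a closed interval $J\subset[1,e^\delta]$ with endpoints in $\mathbb Q\cup\{e^\delta\}$. Put

$$D(\gamma)=\min_{I_1}V-\min_{I_2}V.$$

A distant well is strictly monotone on an interval containing $I_1\cup I_2$. Hence $\max_JD$ and $\min_JD$ are strictly monotone in its coefficient. By the same reasoning as before, almost surely neither is zero.

At a tie, some point $x_b$ between two minimisers is not a minimiser. Choose $J$ containing the tie, and $I_1<x_b<I_2$, so that $I_1\cup I_2$ contains all minimisers for $\gamma\in J$. Since $D$ vanishes at the tie, it takes both signs on $J$. This is a crossing.

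*Part (c).* I first show that the potential of the periodic sheet $Y$ has a tie in $[\ell,e^\delta\ell]$ with probability at most $C\delta$, for all small $\ell$. Conditioning on all but one Gaussian coordinate at a global extremum, as done below, is the device behind the tests of refs. 21 and 22.

Recentre $Y$ at the unique minimiser of $V[Y](\ell,\cdot)$, apply $S_\ell$, and call the result $Y^\ell$. Put

$$U=V[Y^\ell],\qquad\lambda=U''(1,0),\qquad M=1+\|Y^\ell-Y^\ell(\cdot,0)\|.$$

By Kac–Rice, the law of $Y^\ell$ is Gaussian, conditioned on $U'(1,0)=0$, restricted to the convex cone $U(1,\cdot)\ge0$, and weighted by $\lambda$. It is therefore log-concave.

Lemma 5 gives $M\le1+CR^{2/3}\|S_\ell Y^*\|$, so $M$ is tight as $\ell\to0$. Borell's lemma then yields $\mathbb EM^4\le C$.

Let $\sigma$ be the odd function of period $\pi/\ell$ with $\sigma'=b-\ell/\pi$ on the central period. Set $Y_1=g(r)\sigma(x)$ and $U_1=V[Y_1](1,\cdot)$. Then $U_1''=f*\sigma'$, with convolution on the line, where

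$$f(x)=\int_0^\infty g(r)\,rk(rx)\,dr=-\frac12\int_0^\infty\frac{g'(r)\,r^2}{(1+r^2x^2)^{3/2}}\,dr$$

is a positive even probability density. Thus $U_1''\ge f*b-\ell/\pi$. Integrating twice shows, for small $\ell$, that

$$U_1(x)\ge c\min(x^2,|x|)\quad\text{for }|x|\le\pi/(2\ell).$$

Also $U_1'(0)=0$ and $c\le U_1''(0)\le C$. Define $Z=\inf U(1,x)/U_1(x)$ over nonzero $x$ in this period. Then $0\le Z\le C\lambda\le CM$.

*There is no tie in $[1,e^\delta]$ if $Z\lambda>C_1\delta M^2$, for a large constant $C_1$.* To prove this, let $x$ minimise $U(\gamma,\cdot)$. By (S1),

$$0\ge U(\gamma,x)\ge cZ\min(x^2,|x|)-C\delta M|x|.$$

This forces $|x|\le C\delta M/Z<1$. On that interval,

$$U''(\gamma,\cdot)\ge\lambda-C\delta M^2/Z-C\delta M>0,$$

so the minimiser is unique.

It remains to bound the probability that $Z\lambda\le C_1\delta M^2$. For a small constant $c_1$, the part with $\delta M^4>c_1$ has probability at most $C\delta$ by Markov's inequality. On the remaining part, $Z\le1/M$.

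Disintegrate the law along lines in the direction $Y_1$. Adding $tY_1$ raises $Z$ by $t$, so $Z\ge0$ is a coordinate on each line. The density is proportional to $\lambda\varphi$, where $\lambda\ge cZ$ is increasing and $\varphi$ is Gaussian. The logarithmic derivative of $\varphi$ is a constant multiple of $\int b'\,\bar Y^\ell$, hence $O(M)$. The derivative of $M$ is bounded.

Let $M_0$ and $\varphi_0$ be the values at $Z=0$. The event in question lies in a segment $0\le Z\le C/M_0$, on which $M$ and $\varphi$ vary by bounded factors. Its mass is at most

$$C\varphi_0\sup(Z\lambda)\le C\varphi_0\,\delta M_0^2,$$

the supremum being over the event. The whole segment has mass at least $c\varphi_0M_0^{-2}$. So the event has mass at most $C\delta$ times the integral of $M^4$ along the line. Averaging over lines gives probability at most $C\delta\,\mathbb EM^4\le C\delta$.

Finally, a crossing survives small perturbations and forces a tie. By part (b), Lemma 5 and Birkhoff's theorem, the intervals $[e^{-j\delta},e^{-(j-1)\delta}]$ containing a tie of $V[Y]$ have lower frequency at least $p_\delta$ almost surely. Fatou's lemma gives $p_\delta\le C\delta$. ∎
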